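# LIMITS TO ESTIMATING THE CONDITIONAL EXPECTATIONS FOR CONTINUOUS TIME PERIODIC PROCESSES

Claude

*Autonomous unpublished manuscript*

Morvai and Weiss showed that $E(X_\beta\mid X_s:s\le 0)$ can be estimated, with almost sure consistency, for every integrable stationary process in continuous time. We determine what remains true when the distribution is only periodic or almost periodic in time. Our processes are measurable and continuous in probability, with $E|X_\beta|<\infty$. If the period is known to lie in a Borel set $\Theta$, an almost surely consistent universal estimator exists if and only if $\Theta$ is countable. If the paths have no fixed discontinuities, one estimator serves all periods. For almost periodic distributions with frequencies in any given noncyclic group, for instance with two known incommensurable periods, no universal estimator is consistent in probability, even for bounded smooth paths.

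*Keywords:* nonparametric estimation, continuous time, cyclostationary processes, unknown period

*Classification:* 60G25, 60G10, 62G05

## 1. INTRODUCTION

The backward estimation problem of Cover [6] asks for the conditional expectation of a future value given the infinite past. The distribution of the process is unknown, and only a finite, growing part of the past is available. Ornstein [16] solved the problem for stationary ergodic binary sequences. A simpler solution, which averages the values that followed earlier occurrences of the present pattern, was given by Morvai, Yakowitz and Györfi [13], and Algoet [1] treated integrable sequences. Bailey [2] and Ryabko [18] showed that the forward problem, in which the target moves with the observer, has no pointwise solution.

In continuous time one fixes $\beta>0$ and looks for $\hat E_t$, depending only on $\{X_s:s\in[-t,0]\}$, such that

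$$\lim_{t\to\infty}\hat E_t(X)=E(X_\beta\mid X_s:s\le0).\tag{1}$$

Scarpellini [19] treated bounded stationary processes for which the shift by $\beta$ is ergodic. Morvai and Weiss [14] obtained (1) almost surely for every integrable stationary process and every $\beta$, and derived forward results in Cesàro mean.

The starting point of the present paper is that their backward argument uses only one shift, the shift by $\beta$. Invariance under all the other shifts plays no part in the recurrence of patterns. This suggests that it should be enough for the distribution to be invariant under *some* shift, whose length the statistician is not told. (River levels and temperatures, the two applications proposed in [14], are of this periodic kind. For the vibration of a rotating machine the period itself would be unknown.)

One can make a periodic process stationary by choosing its phase at random. In discrete time every phase then has positive probability. In continuous time this device can only give a statement about almost every position of the present moment within the cycle, and says nothing about a given position. The exceptional positions matter: we exhibit a bounded periodic process with smooth paths on which the scheme of [14] converges almost surely to a wrong value.

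We give two impossibility theorems, each with a matching estimator. The first concerns the regularity available in [14], namely measurability and continuity in probability. With this regularity, a Borel set of possible periods can be handled exactly when it is countable. On the other hand, if the path is almost surely continuous at each fixed time, all periods can be handled at once. The second impossibility theorem shows that one cannot go on from one period to two incommensurable periods, even if both are known and the paths are bounded and smooth.

Periodic and almost periodic processes have a large literature, see Gladyshev [7] and the survey by Napolitano [15]. Unknown periods have been estimated under structural assumptions, for example by Lii and Rosenblatt [10] for Gaussian processes and by Höpfner and Kutoyants [8] for diffusions. We know of no earlier result on (1), positive or negative, for an unknown real period without such assumptions.

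Several of our tools are borrowed. Our estimator is an average of approximately conditionally unbiased guesses, following the idea of [13] and [1]. The guesses come not from recurrences but from a form of the defensive forecasting of Vovk, Takemura and Shafer [20], averaged over starting times (cf. [12] and [17]). The counterexamples are built in stages against a given estimator, as in [2] and [18]. One step uses the second moment method for mixtures (cf. Ingster and Suslina [9]).

Section 2 states the results and Section 3 proves them. Four auxiliary propositions are proved in the Appendix.

## 2. RESULTS

Throughout, $\beta>0$ is fixed. A *process* is a real valued family $X=\{X_t:t\in\mathbb R\}$ on a standard probability space, jointly Borel in $(\omega,t)$ and continuous in probability. Continuity in probability is automatic for the measurable flows of [14]. All $\sigma$-fields are completed, and $\mathcal F=\sigma(X_s:s\le0)$.

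For a path $x$ write $(S_ux)(s)=x(s+u)$. The process *has period* $p>0$ if $S_pX$ and $X$ have the same finite dimensional distributions, and it is *periodic* if it has some period. Thus a stationary process has every period. The process has *no fixed discontinuities* if, for each $t$, the path is almost surely continuous at $t$. This allows jumps at random times.

An *estimator* is any family of real functions $\hat E_t$, $t\ge0$, of the restriction of the path to $[-t,0]$, such that $\hat E_t(X)$ is a random variable for every process $X$. It may use the whole observed path. It is *strongly consistent* for $X$ if (1) holds almost surely, and *weakly consistent* if (1) holds in probability.

We now define our scheme. Let $L^0$ be the space of paths modulo equality almost everywhere, with convergence in measure on bounded intervals. A *functional* is a bounded Borel function on $L^0$ which depends only on a bounded time interval. It is a *past functional* if this interval lies in $(-\infty,0]$. A functional $\varphi$ is *smooth* if, for some constant $K$,

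$$|\varphi(S_ux)-\varphi(x)|\le K|u|\quad\text{for all }x\text{ and }u.$$

Fix an increasing homeomorphism $\chi:\mathbb R\to(0,1)$, and list the bounded intervals of $(-\infty,0]$ with distinct rational endpoints as $I_1,I_2,\dots$. Put

$$f_k(x)=\frac1{|I_k|}\int_{I_k}\chi(x(s))\,ds,\qquad 
y_k(x)=\operatorname*{ess\,inf}_{s\in\mathbb R}\Big(\min\{x^+(\beta+s),k^{1/4}\}+k|s|\Big).\tag{2}$$

These functionals are smooth. The functional $y_k$ takes values in $[0,k^{1/4}]$ and depends only on $[\beta-1,\beta+1]$.

We choose smooth past functionals $g_k$ with values in $[0,k^{1/4}]$ recursively. Given $g_1,\dots,g_{k-1}$, let

$$v_k=(f_1,\dots,f_k,g_1,\dots,g_{k-1}).$$

Let $\mathcal L_k$ be the set of functions $\psi:[0,k]^{2k-1}\to[-1,1]$ with Lipschitz constant at most $8^k$ for the maximum norm. Choose a finite subset $\Psi_k\subset\mathcal L_k$ which is $4^{-k}$-dense in the uniform norm. Apply Proposition 4.2 in the Appendix with

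$$\Phi=\{\psi\circ v_k:\psi\in\Psi_k\},\qquad y=k^{-1/4}y_k,\qquad \varepsilon=4^{-k},$$

and multiply the resulting functional by $k^{1/4}$. This is $g_k$. For every $p>0$, every process with period $p$ and every $\psi\in\mathcal L_k$,

$$\big|E\big[\psi(v_k(X))\,(y_k(X)-g_k(X))\big]\big|\le (2+p)\,k^{1/4}4^{-k}\le(2+p)\,2^{-k}.\tag{3}$$

Let $\bar g_0=0$ and $\bar g_n=\frac1n\sum_{k\le n}g_k$. Let $n(t)$ be the largest integer $n\le t$ such that $g_1,\dots,g_n$ depend only on $[-t,0]$. Then $n(t)$ is deterministic and tends to infinity. Our estimator is

$$\hat G_t(x)=\bar g_{n(t)}(x)-\bar g_{n(t)}(-x).\tag{4}$$

Its forward version $\hat G_t(S_tX)$ depends only on $\{X_s:s\in[0,t]\}$.

**Theorem 1.** *Let $X$ be a periodic process with no fixed discontinuities. If $E|X_\beta|<\infty$, then*

$$\lim_{t\to\infty}\hat G_t(X)=E(X_\beta\mid X_s:s\le0)\quad\text{almost surely.}\tag{5}$$

*Let $p$ be a period of $X$, let $u\ge0$ and put $t_n=u+np$. If $1<r<\infty$ and $E|X_{u+\beta}|^r<\infty$, or if $r=1$ and $E(|X_{u+\beta}|\log^+|X_{u+\beta}|)<\infty$, then*

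$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\Big|\hat G_{t_n}(S_{t_n}X)-E(X_{t_n+\beta}\mid X_s:s\le t_n)\Big|^r=0\quad\text{almost surely.}\tag{6}$$

Note that the scheme does not know the period and does not estimate it. No ergodicity is assumed, and (6) holds at every phase $u$ at which the moment condition holds.

The next theorem shows that the assumption on the paths cannot be dropped.

**Theorem 2.** *Let $\Theta\subseteq(0,\infty)$ be a Borel set.*

*(a) If $\Theta$ is countable, there is an estimator which is strongly consistent for every process with a period in $\Theta$ and $E|X_\beta|<\infty$.*

*(b) If $\Theta$ is uncountable, no estimator is strongly consistent for all $\{0,1\}$-valued processes with a period in $\Theta$. More precisely, if an estimator is weakly consistent for all these processes, then one of them satisfies*

$$X_\beta=0\quad\text{and}\quad\limsup_{n\to\infty}\hat E_n(X)\ge1\quad\text{almost surely.}\tag{7}$$

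Note that (b) applies however small the uncountable set is, and that in (7) the value to be predicted is a constant. All the processes used to prove (b) are mixing under the shift by their period. Weakly consistent estimators for this class do exist, see Remark 1 below.

Let $\Lambda$ be an additive subgroup of $\mathbb R$. A process *has frequencies in* $\Lambda$ if, for all $t_1,\dots,t_m$ and every bounded continuous $F$, the function

$$u\mapsto E\,F(X_{t_1+u},\dots,X_{t_m+u})\tag{8}$$

is a uniform limit of linear combinations of the functions $e^{2\pi\mathrm i\lambda u}$, $\lambda\in\Lambda$. The group $\{0\}$ gives the stationary processes, and $p^{-1}\mathbb Z$ gives those with period $p$.

**Theorem 3.** *Consider the $[0,1]$-valued processes with infinitely differentiable paths and frequencies in $\Lambda$. If $\Lambda$ is cyclic, the estimator (4) is strongly consistent for all of them. If $\Lambda$ is not cyclic, no estimator is even weakly consistent for all of them.*

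Note that the estimator is allowed to depend on $\Lambda$. Two cycles of known lengths $p$ and $q$, with $p/q$ irrational, correspond to the noncyclic group $p^{-1}\mathbb Z+q^{-1}\mathbb Z$.

Finally we show why Theorem 1 needs a new scheme.

**Example.** Take $\beta=1$ and the quantizers $[z]^m=2^{-m}\lfloor2^mz\rfloor$ suggested in [14]. The scheme of [14] starts from $\lambda_0=0$ and lets $\tau_m$ be the least positive integer such that

$$[X_{s-\tau_m}]^m=[X_s]^m\quad\text{for all }s\in[-\lambda_{m-1},0]\cap2^{-m}\mathbb Z.$$

It then puts $\lambda_m=\lambda_{m-1}+\tau_m$ and averages the values $X_{1-\tau_m}$.

Let $\phi$ and $f$ be infinitely differentiable functions with the following properties. The function $\phi$ is positive on $(0,2)$ and zero elsewhere, and $\max\phi=\phi(1)=1$. The function $f$ is negative on $(-\sqrt5,-2)$, positive on $(-2,-1/2)$ and zero elsewhere, with a unique maximum $f(-1)=2$. With independent fair signs $B_j$ put

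$$X_t=c\sum_{j\in\mathbb Z}\big(f(t-2\pi j)+B_j\phi(t-2\pi j)\big).$$

Choose $c>0$ so that none of the countably many possible nonzero values at dyadic times is dyadic. This process has period $2\pi$, and $E(X_1\mid\mathcal F)=0$.

At a dyadic time $s<0$, either $X_s$ is not dyadic, or $X_s=0$ and the path is nonnegative just to the right of $s$. Hence a given pattern recurs at $-\tau=2\pi j+\epsilon$ whenever $\epsilon>0$ is small enough, $B_j=1$, and a sufficiently long block of signs before $B_j$ repeats the block before $B_0$. Infinitely many positive integers $\tau$ give such an $\epsilon$, so every $\tau_m$ is almost surely finite.

Write $-\tau_m=2\pi j_m+\epsilon_m$ with $0<|\epsilon_m|<\pi$. The match at $s=-1$ forces $\epsilon_m\to0$. For large $m$, the match at $s=-2$ then forces $\epsilon_m>0$, and the match at $s=0$ forces $B_{j_m}=1$. Thus $X_{1-\tau_m}\to c$, and the scheme converges almost surely to $c\ne0$.

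## 3. PROOFS OF THE THEOREMS

### Proof of Theorem 1

The integrals of $\chi(x)$ over rational intervals generate the Borel sets of $L^0$. By Fubini's theorem, their joint moments under $X$ are determined by the finite dimensional distributions. So the law on $L^0$ of a process with period $p$ is invariant under $S_p$.

By continuity in probability, each $f_k(X)$ is an $L^1$ limit of Riemann sums, and each $\chi(X_s)$ with $s\le0$ is an $L^1$ limit of variables $f_k(X)$. Therefore the $f_k(X)$ generate $\mathcal F$, and every past functional of $X$ is $\mathcal F$-measurable.

By (3) and Proposition 4.4 there are $\sigma$-fields $\mathcal G_k\uparrow\mathcal F$ such that

$$\bar g_n(X)=\frac1n\sum_{k=1}^nE(y_k(X)\mid\mathcal G_k)+\xi_n,\tag{9}$$

where $\xi_n\to0$ almost surely and $\sup_n|\xi_n|$ has moments of all orders.

If the path $x$ is continuous at $\beta$, then (2) gives $0\le y_k(x)\le x^+(\beta)$ and $y_k(x)\to x^+(\beta)$. We use the following result of Blackwell and Dubins [3]: if $Y_k\to Y$ almost surely, $E\sup_k|Y_k|<\infty$ and $\mathcal G_k\uparrow\mathcal F$, then $E(Y_k\mid\mathcal G_k)\to E(Y\mid\mathcal F)$ almost surely. Together with (9) it yields

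$$\bar g_n(X)\to E(X_\beta^+\mid\mathcal F)\quad\text{almost surely.}$$

The same argument applies to $-X$, and (5) follows.

For (6), apply what has been proved to $S_uX$. The conditional expectations in (9) are then bounded by the martingale $E(|X_{u+\beta}|\mid\mathcal G_k)$. Doob's $L^r$ inequality, or his $L\log L$ inequality if $r=1$, gives

$$E\sup_t|\hat G_t(S_uX)|^r<\infty.$$

Let $\mu$ be the law of $S_uX$ on $L^0$, let $m(x)=\limsup_t\hat G_t(x)$, and put $h_n=|\hat G_{t_n}-m|^r$. Then $h_n\to0$ $\mu$-almost surely, and $\sup_nh_n$ is $\mu$-integrable. Since $S_p$ preserves $\mu$, the ergodic theorem of Maker [11] (cf. Breiman [4]) gives $\frac1N\sum_{n\le N}h_n\circ S_p^n\to0$ $\mu$-almost surely. By (5) for the process $S_{t_n}X$, the conditional expectation in (6) equals $m(S_{t_n}X)$. This proves (6). □

**Remark 1.** Replace $y_k$ by $k\int_\beta^{\beta+1/k}\min\{x^+(s),1\}\,ds$. For any $[0,1]$-valued process this tends to $X_\beta$ in $L^1$. By (9), the resulting $\bar g_{n(t)}$ is weakly consistent for all $[0,1]$-valued periodic processes, with no condition on the paths.

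**Remark 2.** One estimator can achieve (5) both for the processes of Theorem 1 and for all the integrable stationary processes of [14]. Use (4) as long as the observed path is continuous at almost every point of $[-t,0]$, and otherwise use the scheme of [14].

Without fixed discontinuities, Fubini's theorem shows that the switch almost surely never occurs. For a stationary process, the event $C$ that it never occurs is invariant up to null sets, since its translates are nested and have equal probability. If $P(C)>0$, the process conditioned on $C$ is stationary and has no fixed discontinuities. So the two schemes have the same limit on $C$.

### Proof of Theorem 2(a)

List $\Theta$ as $p_1,p_2,\dots$, allowing repetitions, and the nonpositive rationals as $s_1,s_2,\dots$. Repeat the construction of Section 2 with

$$f_k(x)=\chi(x(s_k)),\qquad y_k(x)=\min\{x^+(\beta),k^{1/4}\}.$$

At step $k$ use Proposition 4.3, for the periods $p_1,\dots,p_k$, in place of Proposition 4.2. All the functions involved now depend on finitely many values of the path.

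If $X$ has period $p_l$, the left side of (3) is at most $2^{1-k}$ for $k\ge l$. Hence it is at most $C2^{-k}$ for all $k$, with a suitable $C$. The $f_k(X)$ generate $\mathcal F$, so Proposition 4.4 gives (9). Since $y_k(X)\uparrow X_\beta^+$, the proof ends as that of (5) did. □

### Proof of Theorem 2(b)

We start from a stationary background of coloured intervals on finer and finer scales. On selected scales we plant one more interval over each point of $\beta+p\mathbb Z$. If $p$ has a nonatomic distribution, a planting on a fine enough scale cannot be detected from a record of given length.

*Step 1. The processes.* The set $\Theta$ contains a Cantor set. So there is a nonatomic probability measure $\nu$ concentrated on $\Theta\cap[a,\infty)$ for some $a>0$. Choose $\delta_i\downarrow0$ with $\delta_1<\min\{a,\beta\}/4$ so fast that the sets

$$D_i=\{(p,p'):|jp-j'p'|\le2\delta_i\text{ for some }1\le j,j'\le i\}$$

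satisfy

$$(1+2^i)^i\,(\nu\otimes\nu)(D_i)\le1/i.\tag{10}$$

This is possible because each line $jp=j'p'$ has product measure zero.

Take the following independent objects:

- a period $p$ with law $\nu$;
- for $i\ge1$, a Poisson process $\Pi_i$ on $\mathbb R\times\{0,1\}$, with intensity $2^{-i}/(2\delta_i)$ on each of the two lines;
- for $k\ge1$, a Poisson process $Z_k$ on $\mathbb R$ with intensity one;
- variables $U_{kj}$, $k\ge1$, $j\in\mathbb Z$, uniform on $(-1,1)$.

Write $Z=(Z_k)_{k\ge1}$ and $t_j=\beta+jp$. Initially *layer* $i$ is $\Pi_i$. A point $(z,c)$ of layer $i$ has *colour* $c$, and it *covers* $t$ if $|t-z|<\delta_i$.

A system of layers defines a path as follows. Find the layer of highest index which covers $t$. The value at $t$ is the largest colour among the points of that layer covering $t$. If no layer or infinitely many layers cover $t$, the value is $0$. For every $t$ and $i$,

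$$P(\text{some }\Pi_l\text{ with }l\ge i\text{ covers }t)\le2^{2-i}.\tag{11}$$

The $k$th *planting* is specified by an index $i_k>i_{k-1}$ and a number $L_k>0$. Let $\sigma_k(t)=1$ if $Z_k$ has a point within distance $1/k$ of $t/L_k$, and $\sigma_k(t)=0$ otherwise. Thus $P(\sigma_k(t)=1)\le2/k$. The planting adds to layer $i_k$ the points

$$\big(t_j+\delta_{i_k}U_{kj},\ \sigma_k(t_j)\big),\qquad j\in\mathbb Z.\tag{12}$$

The $j$th of these covers $t_j$.

Let $X^k$ be the path after the first $k$ plantings, and $X$ the path after all of them. Define $\tilde X^k$ like $X^k$, except that every point of the $k$th planting gets colour $1$. Infinitely many layers cover $t_j$ in the final system, so

$$X_{t_j}=0\quad\text{for all }j.\tag{13}$$

Fix $p$. Each of these random paths is jointly Borel. Cut the $\Pi_i$ into blocks of length $p$ and each $Z_k$ into blocks of length $p/L_k$. This represents the path as a function of an i.i.d. sequence in such a way that $S_p$ corresponds to the shift. So its distribution has period $p$ and is mixing under $S_p$.

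We check continuity in probability at $t$, still for fixed $p$. Almost surely $t$ is not an endpoint of a covered interval, so each single layer is constant near $t$. Suppose that there are only finitely many plantings, or that $t\notin\beta+p\mathbb Z$. Then the planted points of all sufficiently high layers cover nothing in a fixed neighbourhood of $t$, and continuity follows from (11).

There remains the process $X$ at $t=t_j$. For $0<|t'-t_j|<a/2$, no planted point with an index other than $j$ covers $t'$. Let $\kappa$ be the largest $k$ for which the point (12) covers $t'$, with $\kappa=0$ if there is none. This variable is independent of $Z$, and for each $K$ we have $P(\kappa\ge K)\to1$ as $t'\to t_j$. If $\kappa\ge K$ and no $\Pi_l$ with $l\ge i_K$ covers $t'$, then $X_{t'}=\sigma_\kappa(t_j)$. Hence

$$\limsup_{t'\to t_j}P(X_{t'}=1)\le 2/K+2^{2-i_K}.$$

Let $K\to\infty$ and use (13). Thus, whatever the parameters, $X^k$, $\tilde X^k$ and $X$ are processes with period $p$ for each fixed $p$.

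*Step 2. A fine planting is invisible.* From now on $p$ is random. The *$n$-view* of a system consists of $Z$ and, for each layer, its points with positions in $[-n-\delta_1,\delta_1]$. It records neither $p$ nor which points were planted. It determines the path on $[-n,0]$ and the $n'$-views for $n'\le n$.

*Claim. Fix $n$ and the first $k-1$ plantings. The total variation distance between the laws of the $n$-views before and after the $k$th planting tends to zero as $i_k\to\infty$, uniformly in $L_k$.*

Choose an integer $d$ with $da>n+2\beta$. Only planted points with $-d\le j\le-1$ can enter the view. We may therefore omit all the other planted points, in every planting, and compare the laws of $Z$ together with the whole layers.

Write $i=i_k$ and take $i\ge d$. The sets

$$A_j=(t_j-\delta_i,t_j+\delta_i)\times\{\sigma_k(t_j)\},\qquad -d\le j\le-1,$$

are disjoint, and each has intensity measure $2^{-i}$. Adding one uniform point in such a set multiplies the law of $\Pi_i$ by the density $2^i\Pi_i(A_j)$. So, given $p$ and $Z$, the planted layer has density

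$$\ell_{p,Z}=\prod_{j=-d}^{-1}2^i\,\Pi_i(A_j)$$

with respect to the unplanted one. Let $E_i$ denote expectation over $\Pi_i$ alone. Then

$$E_i\ell_{p,Z}=1,\qquad E_i\ell_{p,Z}^2=(1+2^i)^d.$$

If $(p,p')\notin D_i$, then $\ell_{p,Z}$ and $\ell_{p',Z}$ depend on disjoint parts of $\Pi_i$, so they are independent.

Let $W$ consist of $Z$ and the layers $i_1,\dots,i_{k-1}$, and let $Q$ be the law that $W$ would have without planting. By the same density formula, $(p,W)$ has a density $f(p,w)$ with respect to $\nu\otimes Q$. This density depends neither on $i$ nor on $L_k$. The remaining layers are independent of $p$, $W$ and layer $i$, and they are unchanged. The distance to be estimated is therefore at most

$$\frac12\int E_i\Big|\int f(p,w)(\ell_{p,Z}-1)\,\nu(dp)\Big|\,Q(dw).\tag{14}$$

Split $f$ into $fI_{\{f>M\}}$ and $fI_{\{f\le M\}}$. The first part contributes at most $\int_{\{f>M\}}f\,d(\nu\otimes Q)$ to (14). For the second part, the covariances vanish off $D_i$ and are at most $(1+2^i)^d$ in absolute value on $D_i$. By (10),

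$$E_i\Big(\int fI_{\{f\le M\}}(\ell_{p,Z}-1)\,\nu(dp)\Big)^2\le M^2(1+2^i)^d(\nu\otimes\nu)(D_i)\le M^2/i.$$

So (14) is at most $\int_{\{f>M\}}f\,d(\nu\otimes Q)+M/(2\sqrt i)$. Letting first $i$ and then $M$ tend to infinity proves the claim.

*Step 3. The choice of the parameters.* Suppose that $\hat E$ is weakly consistent for all binary processes with a period in $\Theta$. Put $n_0=i_0=0$. At stage $k$ we choose $i_k$, $n_k$ and $L_k$, in this order.

By the claim, choose $i_k>i_{k-1}$ with $i_k\ge2k+2$ so that the $k$th planting changes the law of the $n_{k-1}$-view by at most $2^{-k}$, whatever $L_k$ will be.

Now $\tilde X^k$ is defined. We have $\tilde X^k_\beta=1$ unless some $\Pi_l$ with $l>i_k$ covers $\beta$. By (11) this exception has probability at most $2^{-2k-1}$. For each fixed $p$, Markov's inequality shows that the conditional expectation of $\tilde X^k_\beta$ given the past is below $1-2^{-k}$ with probability at most $2^{-k-1}$. Apply weak consistency for each fixed $p$, and then Fatou's lemma in $p$. We obtain an integer $n_k>n_{k-1}$ such that

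$$P\big(\hat E_{n_k}(\tilde X^k)<1-2^{1-k}\big)\le2^{-k}.\tag{15}$$

Put $L_k=2k(n_k+\beta)$. Let $H_k$ be the event that $Z_k$ has a point in $[-\frac1{2k},\frac1{2k}]$. On $H_k$ we have $\sigma_k(t)=1$ for $|t|\le n_k+\beta$, so $X^k=\tilde X^k$ on $[-n_k,0]$. By (15),

$$P\big(H_k\cap\{\hat E_{n_k}(X^k)<1-2^{1-k}\}\big)\le2^{-k}.\tag{16}$$

For $m>k$, the $m$th planting changes the law of the $n_k$-view by at most $2^{-m}$. Hence the $n_k$-views of the systems defining $X^k$ and $X$ are at distance at most $2^{-k}$. Indeed, this bound holds for events depending on $Z$ and finitely many layers, since only finitely many plantings affect them, and these events form a generating algebra.

The event in (16) is determined by the $n_k$-view. Therefore

$$P\big(H_k\cap\{\hat E_{n_k}(X)<1-2^{1-k}\}\big)\le2^{1-k},$$

and almost surely only finitely many of these events occur. The $H_k$ are independent, with probabilities $1-e^{-1/k}$, so almost surely infinitely many of them occur. Thus $\limsup_k\hat E_{n_k}(X)\ge1$ almost surely. By Fubini's theorem this remains true for $\nu$-almost every fixed $p$. Any such $p\in\Theta$, together with (13), gives (7). □

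### Proof of Theorem 3

If $\Lambda$ is cyclic the processes are periodic, and Theorem 1 applies. Suppose that $\Lambda$ is not cyclic, so that it is dense in $\mathbb R$. Suppose also that $\hat E$ is weakly consistent on the whole class. We construct a process which copies an earlier bit at phases close to the present one, but draws a new bit at the present phase itself.

*Step 1. From sequences to processes.* Fix $p>0$ with $1/p\in\Lambda$. Let $\mathcal A$ be the uniformly closed linear span of the sequences $j\mapsto e^{2\pi\mathrm i\lambda pj}$, $\lambda\in\Lambda$. It is a shift invariant algebra. It contains every continuous function of $\lambda pj$ modulo one, for $\lambda\in\Lambda$.

Fix an infinitely differentiable $\phi$ with $0\le\phi\le1$ and $\phi(0)=1$, which vanishes for $|t|\ge\min\{\beta,p/2\}$. With a random binary sequence $B$ associate the process

$$X_t=\sum_{j\in\mathbb Z}B_j\,\phi(t-\beta-jp).\tag{17}$$

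Then $X_{\beta+jp}=B_j$. The path on $[-n,0]$ is a function of finitely many $B_j$ with $j\le-1$.

Call $B$ *admissible* if, for every $w$ and every word $b\in\{0,1\}^{2w+1}$, the sequence

$$\pi_b(j)=P\big((B_{j-w},\dots,B_{j+w})=b\big)$$

belongs to $\mathcal A$. We check that (17) then has frequencies in $\Lambda$. Multiply (8) by the partition of unity $\sum_j(1-|u-jp|/p)^+$. For a large enough $w$ this writes (8) as

$$\sum_b\sum_j\pi_b(j)F_b(u-jp),$$

where the $F_b$ are continuous and vanish outside $[-p,p]$. If $\pi_b(j)$ is replaced by $e^{2\pi\mathrm i\lambda pj}$, the inner sum becomes $e^{2\pi\mathrm i\lambda u}$ times a continuous function of period $p$. By Fejér's theorem this has the required form. The general case follows by uniform approximation of the $\pi_b$.

*Step 2. The construction.* Write $\|\cdot\|$ for the distance to the nearest integer. Choose $\alpha\in p\Lambda\cap(1/3,2/3)$ and put

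$$b_1(j)=(1-8\|j\alpha\|)^+,\qquad A=\{j:b_1(j)>0\}.$$

Choose integers $0=L_0<L_1<\cdots$ with $L_1p\ge\beta$, $L_k-L_{k-1}\to\infty$, and $\|L_k\alpha\|\ge1/4$ for $k\ge1$. This is possible because the multiples of $\alpha$ return arbitrarily close to $\alpha$ modulo one. Then

$$j\in A,\ k\ge1\quad\Longrightarrow\quad j-L_k\notin A.\tag{18}$$

For every $d$ there is $c_d\in\mathcal A$ with $0\le c_d\le1$, $c_d(0)=1$, and $c_d(j)=0$ for $0<|j|\le d$. Indeed, by density choose $\lambda_l\in\Lambda$ with $\|\lambda_lpl\|>0$, and take

$$c_d(j)=\prod_{l=1}^d\Big(1-\frac{\|\lambda_lpj\|}{\|\lambda_lpl\|}\Big)^+.$$

Let $\xi_j$ be fair bits and let $U_j$ be uniform on $(0,1)$, all independent. Suppose that $b_1\ge\dots\ge b_k\ge0$ in $\mathcal A$ have been chosen, each equal to one at $j=0$. Put

$$K^k_j=\#\{l\le k:U_j<b_l(j)\},\qquad B_j^k=\xi_{\,j-L_{K_j^k}}.$$

We call the subscript of $\xi$ the *source* of $j$. The probability of a word of $B^k$ centred at $j$ is a fixed polynomial in the numbers $b_l(j+m)$, $l\le k$, $|m|\le w$. So $B^k$ is admissible. Let $X^k$ be the associated process.

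We have $K_0^k=k$, and $K^k_{-L_k}=0$ by (18). Hence

$$X^k_\beta=\xi_{-L_k}=X^k_{\beta-L_kp},$$

which is a value from the past. By weak consistency there is $n_k\ge k$ with

$$P\big(|\hat E_{n_k}(X^k)-\xi_{-L_k}|>2^{-k}\big)\le2^{-k}.\tag{19}$$

Choose $d_k\ge k$ so large that the path (17) on $[-n_k,0]$ depends only on $B_{-d_k},\dots,B_{-1}$. Put $b_{k+1}=b_kc_{d_k}$. This completes the induction.

*Step 3. The limit.* Let $K_j=\lim_kK_j^k$. Then $K_0=\infty$, while $K_j=K_j^k$ for $0<|j|\le d_k$. Define

$$B_0=\xi_0,\qquad B_j=\xi_{\,j-L_{K_j}}\quad(j\ne0),$$

and let $X$ be the associated process. Since $0\in A$, (18) shows that no $j\ne0$ has source $0$.

To see that $B$ is admissible, fix $w$ and choose $k$ with $L_l-L_{l-1}>2w$ for all $l\ge k$. Consider any window of $2w+1$ consecutive indices. An index with $K_j<k$ has the same source in $B$ and in $B^k$. An index with $K_j\ge k$ shares its source with no other index of the window, in either sequence. For $j=0$ in $B$ this was just observed, and in all other cases it follows from the gaps between the $L_l$.

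Thus, given the $U_j$, the two sequences induce the same partition of the window according to sources. Since the $\xi_j$ are i.i.d., $B$ and $B^k$ have the same law on the window. So $B$ is admissible.

Now $X_\beta=\xi_0$ is independent of the past, and $E(X_\beta\mid\mathcal F)=1/2$. But $X=X^k$ on $[-n_k,0]$, so (19) gives

$$|\hat E_{n_k}(X)-1/2|\to1/2\quad\text{almost surely.}$$

This contradicts weak consistency. □

## 4. APPENDIX

The first proposition is deterministic. It is a form of defensive forecasting [20], with the product potential of Cesa-Bianchi, Mansour and Stoltz [5].

**Proposition 4.1.** *Let $\Phi$ be a nonempty finite set of $[-1,1]$-valued functions of the path, and let $y$ be a $[0,1]$-valued function of the path. Let $u_1<\dots<u_J$ and $N\ge4$. Let $\mathcal C$ be a nonempty finite set of vectors $c\in[-1,1]^J$ with $\sum_jc_j^2\le N$. Then there are $\{0,1\}$-valued functions $\gamma_1,\dots,\gamma_J$ such that, for all paths $x$, all $\varphi\in\Phi$ and all $c\in\mathcal C$,*

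$$\Big|\sum_{j=1}^Jc_j\,[\varphi\cdot(y-\gamma_j)](S_{u_j}x)\Big|\le\sqrt N\big(1+\log(2|\Phi||\mathcal C|)\big).\tag{20}$$

*Moreover, $\gamma_j(x)$ is a Borel function of the numbers $\varphi(S_{u_l-u_j}x)$ with $\varphi\in\Phi$, $l\le j$, and $y(S_{u_l-u_j}x)$ with $l<j$.*

P r o o f. Put $\eta=N^{-1/2}$. For each triple $\tau=(\pm,\varphi,c)$ let $w_j^\tau=\pm c_j\varphi(S_{u_j}x)$ and $W_0^\tau=1$. Recursively, let $e_j=1$ if $\sum_\tau W^\tau_{j-1}w_j^\tau>0$, and $e_j=0$ otherwise. Put

$$d_j=y(S_{u_j}x)-e_j,\qquad W_j^\tau=W_{j-1}^\tau(1+\eta w_j^\tau d_j).$$

The choice of $e_j$ gives $d_j\sum_\tau W_{j-1}^\tau w_j^\tau\le0$. So $\sum_\tau W_j^\tau$ does not increase. Each $W_J^\tau$ is positive, and hence at most $2|\Phi||\mathcal C|$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\eta\sum_jw_j^\tau d_j\le\log(2|\Phi||\mathcal C|)+\eta^2N.$$

Define $\gamma_j$ by $\gamma_j(S_{u_j}x)=e_j(x)$. This gives (20), and $\gamma_j$ has the stated dependence. □

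The next proposition takes the place of the recurrence argument of [14].

**Proposition 4.2.** *Let $\Phi$ be a nonempty finite set of smooth past functionals with values in $[-1,1]$. Let $y$ be a smooth functional with values in $[0,1]$, and let $\varepsilon>0$. There is a smooth past functional $g$ with values in $[0,1]$ such that*

$$\big|E[\varphi(X)(y(X)-g(X))]\big|\le\varepsilon(1+p)$$

*for every $\varphi\in\Phi$, every $p>0$ and every process $X$ with period $p$.*

P r o o f. Choose $\Delta>0$ so that $y$ depends only on $(-\infty,\Delta]$. Apply Proposition 4.1 with $J=N$ and $u_j=j\Delta$. For $\mathcal C$ take the vectors $(\cos j\omega)_j$ and $(\sin j\omega)_j$ with $\omega=2\pi l/N^2$, $0\le l<N^2$. The resulting $\gamma_j$ are past functionals.

Every real $\omega$ is within $\pi/N^2$ of this grid modulo $2\pi$. Hence, for all $x$, $\omega$ and $\varphi\in\Phi$,

$$\Big|\frac1N\sum_{j=1}^Ne^{-\mathrm ij\omega}[\varphi\cdot(y-\gamma_j)](S_{j\Delta}x)\Big|\le\epsilon_N:=\frac{2+2\log(4|\Phi|N^2)}{\sqrt N}+\frac\pi N.\tag{21}$$

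Let $X$ have period $p$, and put

$$\gamma=\frac1N\sum_j\gamma_j,\qquad\rho_j(u)=E\,[\varphi\cdot(y-\gamma_j)](S_uX),\qquad\rho=\frac1N\sum_j\rho_j.$$

Each $\rho_j$ is bounded and measurable, with period $p$. Translate the variable by $j\Delta$ in the Fourier coefficients of $\rho_j$. This shows that the $n$th Fourier coefficient of $\rho$ is

$$\hat\rho(n)=\frac1p\int_0^pe^{-2\pi\mathrm inu/p}\,E\Big[\frac1N\sum_je^{-2\pi\mathrm inj\Delta/p}[\varphi\cdot(y-\gamma_j)](S_{j\Delta}S_uX)\Big]du.$$

By (21), $|\hat\rho(n)|\le\epsilon_N$ for every $n$.

Let $\kappa$ be the convolution of two uniform densities on $[0,h]$, and define

$$g(x)=\int_0^{2h}\kappa(v)\,\gamma(S_{-v}x)\,dv.$$

This is a past functional with values in $[0,1]$. It is smooth because $\kappa$ has bounded variation. The Fourier series of $\rho$ converges in $L^2$ on bounded intervals, so it may be integrated against $\kappa$ term by term. This gives

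$$\Big|\int\kappa(v)\rho(-v)\,dv\Big|\le\epsilon_N\Big(1+2\sum_{n\ge1}\min\Big\{1,\frac{p^2}{\pi^2h^2n^2}\Big\}\Big)\le\epsilon_N\Big(1+\frac{2p}h\Big).$$

Let $K$ be a common smoothness constant for $y$ and the members of $\Phi$. For $0\le v\le2h$, the numbers $\varphi(x)\big(y(x)-\gamma(S_{-v}x)\big)$ and $[\varphi\cdot(y-\gamma)](S_{-v}x)$ differ by at most $4Kh$. Therefore

$$\big|E[\varphi(X)(y(X)-g(X))]\big|\le4Kh+\epsilon_N(1+2p/h).$$

Choose $h\le1$ with $4Kh\le\varepsilon/2$, and then $N$ with $\epsilon_N\le\varepsilon h/2$. Neither choice depends on $p$ or on $X$. □

Call a function of the path *cylindrical* if it is a Borel function of the values at finitely many fixed times.

**Proposition 4.3.** *Let $\Phi$ be a nonempty finite set of $[-1,1]$-valued cylindrical functions which use only nonpositive times. Let $y$ be a $[0,1]$-valued cylindrical function, and let $\varepsilon,p_1,\dots,p_d>0$. There is a $[0,1]$-valued cylindrical function $g$, using only nonpositive times, such that*

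$$\big|E[\varphi(X)(y(X)-g(X))]\big|\le\varepsilon$$

*for every $\varphi\in\Phi$ and every process having one of the periods $p_1,\dots,p_d$.*

P r o o f. Choose $\Delta>0$ so that $y$ uses no time after $\Delta$, and let $N\ge4$ be an integer. Choose integer multiples $q_l$ of $p_l$ with $q_1\ge\Delta$ and $q_{l+1}\ge Nq_l$. The numbers $\sum_ln_lq_l$, with $0\le n_l<N$, are at least $\Delta$ apart. List them as $u_1<\dots<u_J$, where $J=N^d$.

A *line in direction* $l$ is a set of $N$ indices obtained by varying $n_l$ alone. Apply Proposition 4.1 with the indicators of all lines as $\mathcal C$, and put $g=J^{-1}\sum_j\gamma_j$. This function is cylindrical and uses only nonpositive times.

Suppose that $X$ has period $p_l$. Let $\ell$ be a line in direction $l$, with first time $b$. For $j\in\ell$, the number $u_j-b$ is a multiple of $p_l$. Hence

$$\sum_{j\in\ell}E\,[\varphi\cdot(y-\gamma_j)](X)=E\sum_{j\in\ell}[\varphi\cdot(y-\gamma_j)](S_{u_j}S_{-b}X).$$

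The $N^{d-1}$ lines in direction $l$ partition the indices. Summing over them and using (20), we get

$$\big|E[\varphi(X)(y(X)-g(X))]\big|\le N^{-1/2}\big(1+\log(2|\Phi|dN^{d-1})\big).$$

This is at most $\varepsilon$ for large $N$. □

The last proposition is an approximate version of the martingale decomposition in [13] and [1].

**Proposition 4.4.** *Let $F_1,F_2,\dots$ be $[0,1]$-valued random variables generating $\mathcal F$. Let $Y_k$ and $G_k$ take values in $[0,k^{1/4}]$, with $G_k$ measurable with respect to $\mathcal F$. Put $V_k=(F_1,\dots,F_k,G_1,\dots,G_{k-1})$. Assume that, for some constant $C$,*

$$\big|E[\psi(V_k)(Y_k-G_k)]\big|\le C2^{-k}\quad\text{for all }k\text{ and all }\psi\in\mathcal L_k.$$

*Then there are $\sigma$-fields $\mathcal G_k\uparrow\mathcal F$ such that*

$$\xi_n=\frac1n\sum_{k=1}^n\big(G_k-E(Y_k\mid\mathcal G_k)\big)$$

*tends to zero almost surely, and $\sup_n|\xi_n|$ has moments of all orders.*

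P r o o f. For $\theta\in[0,1]$ let $d_{k,\theta}(v)$ be the least distance from a coordinate of $v$ to $\theta+2^{-k}\mathbb Z$. Put $b_k(\theta)=P(d_{k,\theta}(V_k)<8^{-k})$. Then $\int_0^1b_k(\theta)\,d\theta\le4k\,4^{-k}$, so we can fix $\theta$ with $\sum_k2^kb_k(\theta)<\infty$.

Partition each axis into half-open intervals at the points of $\theta+2^{-k}\mathbb Z$. Let $\mathcal G_k$ be generated by the cube containing $V_k$. The partitions of the axis are nested, and $\mathcal G_k\uparrow\mathcal F$.

Let $D_k=E(G_k-Y_k\mid\mathcal G_k)$. Write $|D_k|=s(V_k)D_k$, where $s$ takes the values $\pm1$ and is constant on cubes. The function

$$\psi(v)=s(v)\min\{1,8^kd_{k,\theta}(v)\}$$

vanishes on the faces of the cubes and belongs to $\mathcal L_k$. It equals $s(v)$ when $d_{k,\theta}(v)\ge8^{-k}$. Therefore

$$E|D_k|\le C2^{-k}+k^{1/4}b_k(\theta)=O(k^{1/4}2^{-k}).$$

Since $|D_k|\le k^{1/4}$, Minkowski's inequality shows that $\sum_k|D_k|$ has moments of all orders.

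The variable $G_k$ is a coordinate of $V_{k+1}$, so $|G_k-E(G_k\mid\mathcal G_{k+1})|\le2^{-k-1}$. The variables

$$M_k=E(G_k\mid\mathcal G_{k+1})-E(G_k\mid\mathcal G_k)$$

are martingale differences with $|M_k|\le k^{1/4}$, and

$$|\xi_n|\le\Big|\frac1n\sum_{k\le n}M_k\Big|+\frac1n\Big(1+\sum_{k\ge1}|D_k|\Big).$$

By the Azuma–Hoeffding inequality,

$$P\Big(\Big|\frac1n\sum_{k\le n}M_k\Big|>z\Big)\le2\exp(-z^2\sqrt n/2).$$

The sum of these bounds over $n$ is finite for every $z>0$, and it is $O(e^{-z^2/2})$ for $z\ge1$. Both assertions follow. □
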